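# Bootstrap validation of a logistic model when refits fail

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bootstrap resample can be linearly separable although the original sample is not. The logistic refit then does not exist, and it is often discarded. We ask how frequently this happens for a given data set and what the remaining refits estimate. When the number of Gaussian predictors is within $O(\sqrt n)$ of the bootstrap existence threshold, we prove that the failure rate does not concentrate: it converges to an explicit probit-normal distribution. The surviving refits have norm $n^{1/2+o(1)}$. As a result, Harrell's corrected log loss diverges and the corrected calibration slope tends to zero, although the original fit remains bounded. Both estimates also degenerate at every larger dimension ratio below the threshold of the original fit. Our main tool is a joint central limit theorem for the codimensions at which one random subspace stops meeting each of several arbitrary convex cones. It also yields the limiting distribution of the ProbeFrontier estimator.

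**Keywords.** Bootstrap; Conic integral geometry; Logistic regression; Phase transition; Separation.

## 1. Introduction

Harrell's correction estimates the optimism of a logistic model by refitting it on bootstrap resamples (Harrell et al., 1996). A resample omits about 37% of the patients, so it can be separable when the original sample is not. This is frequent in small samples (Geroldinger et al., 2021). The simplest response is to average over the refits that exist.

Park and Lee (2026) derived the limits of bootstrap validation for $n$ patients and $p$ Gaussian predictors with $p/n\to\kappa$. The original fit exists when $\kappa$ is below the threshold $h$ of Candès and Sur (2020). Their bootstrap limits require $\kappa<c_Bh$, with $c_B=1-e^{-1}$, and in that range failures are asymptotically absent. Their numerical work, however, meets many failures. In one clinical analysis, 49% of the refits fail and Harrell's estimator is computed from the rest. In one simulation, 145 of 200 samples have no successful refit.

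This raises two questions. Is the failure rate determined by the population, or does it depend on the particular sample? Do the surviving refits still describe the original fit? We answer them with three results.

First, in the window $p=nc_Bh+O(\sqrt n)$, we derive the limiting distribution of the failure rate. It remains random however many resamples are drawn. Cover (1965) computed the separation probability of one sample without signal, and Candès and Sur (2020) located the threshold with signal. These results concern one sample at a time, whereas the failure rate depends on the joint separation of overlapping samples. The same theorem gives a central limit theorem for ProbeFrontier, which estimates $h$ from the separation of subsamples (Sur and Candès, 2019). To our knowledge, its limiting distribution was not known.

Second, we show that discarding failures does not rescue the bootstrap. In the window, Harrell's log loss grows like $n^{1/2+o(1)}$, the calibration slope used for shrinkage tends to zero, and the corrections to Brier loss and discrimination have explicit limits. Beyond the window, we prove that the log loss and slope still degenerate after conditioning on the rare event that a refit exists. Earlier analyses of resampled fits treat penalized fits or the interior of the existence region (Bellec and Koriyama, 2024; Clarté et al., 2024; Park and Lee, 2026).

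Third, we determine the joint behavior of several convex cones under one random subspace. Amelunxen et al. (2014) located the phase transition for a single cone, and Goldstein et al. (2017) proved that it is Gaussian. The classical kinematic formula handles several cones under independent rotations, but here the rotation is shared. We obtain a joint Gaussian limit whose covariance is a one-dimensional maximum. The proof uses a conic analogue of the overlap equations for smooth losses in Bellec and Koriyama (2024) and Park and Lee (2026).

Section 2 sets out the model. Sections 3 and 4 treat the failure rate and the surviving refits, Section 5 states the theorem on cones, and Section 6 discusses what remains open. The appendices contain all proofs.

## 2. Model

### 2.1 Gaussian logistic model and existence threshold

Let $s(t)=(1+e^{-t})^{-1}$. The data $\mathcal D$ consist of $n$ independent pairs with
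$$
X_i\sim N_p(0,\Sigma_n),\qquad \Pr(Y_i=1\mid X_i)=s(\theta+X_i^\top\beta_n),\qquad \beta_n^\top\Sigma_n\beta_n=\gamma^2, \tag{1}
$$
where $\Sigma_n\succ0$, and $\theta\in\mathbb R$ and $\gamma\ge0$ are fixed.

Fitted scores are invariant under invertible linear maps of the predictors. We therefore use covariates $x_i=(z_i^\top,W_i^\top)^\top$, where $z_i=(1,Z_i)^\top$, $Z_i\sim N(0,1)$ and $\Pr(Y_i=1\mid Z_i)=s(\theta+\gamma Z_i)$. The vector $W_i\sim N_m(0,I)$, with $m=p-1$, is independent of $(Z_i,Y_i)$. With $D_i=2Y_i-1$, the original fit minimizes
$$
L_n(u)=n^{-1}\sum_i\log\{1+\exp(-D_ix_i^\top u)\}.
$$

Write $t_+=\max(t,0)$ and $t_-=\max(-t,0)$. For an independent $G\sim N(0,1)$, the existence threshold is
$$
h=\min_{v\in\mathbb R^2}\mathbb E(G-Dz^\top v)_+^2\in(0,1/2].
$$
This objective is coercive with a positive definite Hessian, so it has a unique minimizer $v_*$. Define
$$
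\mu=-Dz^\top v_*,\qquad Q=(G+\mu)_+,\qquad V=z^\top v_*+G.
$$
Stationarity gives $\mathbb E(Q\mu)=0$, and Gaussian integration by parts then gives
$$
h=\mathbb EQ^2=\mathbb E(QG)=\Pr(Q>0)=\Pr(DV<0). \tag{2}
$$

### 2.2 Resampling with discarded refits

A bootstrap resample has multinomial counts $N_i$ and support $S=\{i:N_i>0\}$. Its refit $\widehat u^*$ minimizes the loss with weights $N_i$. The refit fails exactly when some $u\ne0$ satisfies $D_ix_i^\top u\ge0$ for all $i\in S$ (Albert and Anderson, 1984). With $\Pr_*$ denoting probability given $\mathcal D$, the *failure rate* is
$$
\pi_n={\Pr}_*(\text{the refit fails}).
$$

Failure depends only on $S$. In Section 3, we allow any $S$ that is independent of $\mathcal D$, is uniform given its size, and satisfies
$$
n^{-1/2}(|S|-n\alpha_n)\Rightarrow N(0,\omega),\qquad \alpha_n\to\alpha\in(0,1). \tag{3}
$$
The bootstrap has $\alpha_n=c_B$ and $\omega=e^{-1}-2e^{-2}$ (Weiss, 1958). Subsampling without replacement has $\omega=0$.

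We consider the area under the receiver operating characteristic curve (AUC) $A$, Brier loss $B$, log loss $R$, and calibration slope $c$. The last is the slope in a logistic regression of the response on the score. For each measure $F$, let $F_{\rm app}$ be its value for the original fit on $\mathcal D$. The optimism of a refit is its performance on its own resample minus its performance on $\mathcal D$. Harrell's estimator $\widehat H_F$ is $F_{\rm app}$ minus the average optimism of the refits that exist.

## 3. Limits of the failure rate

### 3.1 Limiting distribution in the critical window

Let $(G,G_t)$ be standard normal variables with correlation $t$, independent of $\mu$. Define
$$
k(t)=\mathbb E\{(G+\mu)_+(G_t+\mu)_+\},\qquad \nu=\operatorname{Var}\{\mathbb E(Q^2\mid\mu)\},
$$
and
$$
\begin{aligned}
\sigma_0^2&=\alpha^2\nu+4\alpha\int_0^1\{\alpha k(t)-ht\}_+\,dt,\\
\sigma_1^2&=\alpha(1-\alpha)\nu+4\alpha\int_0^1\big[k(t)-\max\{\alpha k(t),ht\}\big]\,dt+\omega h^2 .
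\end{aligned} \tag{4}
$$

**Theorem 1.** *Assume (1), (3), and $(p-n\alpha_nh)/\sqrt n\to\zeta\in\mathbb R$. Then $\sigma_0,\sigma_1>0$ and, with $\Phi$ the standard normal distribution function,*
$$
\pi_n\Rightarrow\Phi\!\left(\frac{\zeta+\sigma_0G}{\sigma_1}\right).
$$

The variance $\sigma_0^2$ is shared by all resamples of one data set, and $\sigma_1^2$ is specific to a resample. The first term of $\sigma_0^2$ comes from the responses and the signal coordinate. The second comes from the noise predictors and is positive even without signal.

*Remark 1 (Size of the dependence).* For the bootstrap at $\theta=\gamma=0$, we have $\sigma_0^2\approx0.039$ and $\sigma_1^2\approx0.144$. At $\zeta=0$, the central 95% of data sets then have failure rates between about 15% and 85%.

At $(\theta,\gamma)=(-2,1)$, a normal approximation to $Z$ within each class gives $\sigma_0^2/(\sigma_0^2+\sigma_1^2)\approx0.44$. Park and Lee (2026, Section S5.2) report 99.0% failures at these parameters. Match $\zeta$ to this mean and take the 100 resamples of their main simulation. Theorem 1 then predicts that about 73% of samples have no successful refit, against 37% under independent failures. They observed 72.5%. This comparison is only indicative, because their numerical criterion also counts very large finite fits as failures.

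### 3.2 Estimation of the threshold from failures

Let $\widehat\ell$ be the smallest $\ell$ for which fewer than half of all subsamples of size $\ell$ are separable, and set $\widehat h=p/\widehat\ell$. This is the ProbeFrontier estimator without its grid and Monte Carlo errors.

**Corollary 1.** *Assume (1) and $p/n\to\kappa\in(0,h)$. With $\alpha=\kappa/h$,*
$$
\sqrt n(\widehat h-h)\Rightarrow N\!\left(0,\ \nu+\frac4\alpha\int_0^1\{\alpha k(t)-ht\}_+\,dt\right).
$$

## 4. Limits of validation from the surviving refits

### 4.1 Refits in the critical window

Let $V_1$ and $V_0$ be independent, with the distributions of $V$ given $Y=1$ and $Y=0$.

**Theorem 2.** *Assume (1) and $(p-nc_Bh)/\sqrt n\to\zeta\in\mathbb R$. Draw a fixed number of bootstrap resamples and condition on the existence of at least one refit.*

*(a) Every existing refit satisfies $\|\widehat u^*\|=n^{1/2+o_P(1)}$. Moreover,*
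$$
\widehat H_R=n^{1/2+o_P(1)},\qquad |\widehat H_c|\le n^{-1/2+o_P(1)}.
$$

*(b) In probability, every existing refit has apparent Brier loss tending to $0$, apparent AUC tending to $1$, and out-of-bag Brier loss tending to $h$. Moreover,*
$$
\widehat H_B-B_{\rm app}\xrightarrow{P}\frac he,\qquad
A_{\rm app}-\widehat H_A\xrightarrow{P}\frac{\Pr(V_1<V_0)+c_B\Pr(V_1<0<V_0)}{e}.
$$

The original fit lies strictly inside its own existence region. For $\gamma>0$, its realized log loss and calibration slope have finite positive limits (Park and Lee, 2026, Proposition S1). Thus the error of $\widehat H_R$ diverges, and shrinkage by $\widehat H_c$ erases an informative model. This reverses the insufficient shrinkage that Park and Lee found for weak signals and small $\kappa$. By part (b), the corrected AUC and Brier loss show no comparable breakdown that would alert the analyst.

### 4.2 Refits beyond the window

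When $\kappa>c_Bh$, almost every refit fails. One may still resample until enough refits exist, which amounts to sampling from the bootstrap distribution conditioned on existence.

**Theorem 3.** *Assume (1) and $p/n\to\kappa\in(0,h)$. There is $C<\infty$ such that, with probability tending to one, simultaneously for all $t\ge1$,*
$$
\pi_n\,{\Pr}_*\big(\|\widehat u^*\|\le t\ \big|\ \text{the refit exists}\big)\le\frac{e^{Ct}\log^2n}{n}. \tag{5}
$$
*If $c_Bh<\kappa<h$ and resampling continues until a fixed number of refits exist, there is $C'<\infty$ such that $\widehat H_R\ge(\log n)/C'$ and $|\widehat H_c|\le C'/\log n$ with probability tending to one.*

By (5), even a failure rate of $n^{-1/2}$ forces the surviving refits to diverge.

## 5. Joint limits for several cones and one random subspace

For a closed convex cone $K\subset\mathbb R^n$, let $\Pi_K$ be the projection onto $K$. Its statistical dimension is $\delta(K)=\mathbb E\|\Pi_Kg\|^2$, where $g\sim N_n(0,I)$. For independent standard normal vectors $U_1,U_2,\dots$, define
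$$
K^j=K\cap\{U_1,\dots,U_j\}^\perp,\qquad \tau(K)=\min\{j\ge0:K^j=\{0\}\}.
$$
All cones are cut by the same vectors. Let $g_t=tg+\sqrt{1-t^2}\,g'$ for an independent copy $g'$ of $g$, and set $\psi_{KL}(t)=\mathbb E\langle\Pi_Kg,\Pi_Lg_t\rangle$. Define
$$
\Gamma(K,L)=\max_{|t|\le1}\left[4\int_0^t\psi_{KL}(r)\,dr-2t^2\max\{\delta(K),\delta(L)\}\right]. \tag{6}
$$

**Theorem 4.** *Fix $M$, and for each $n$ let $K_1,\dots,K_M$ be closed convex cones in $\mathbb R^n$. If $\Gamma(K_a,K_b)/n\to\Gamma_{ab}$ for all $a,b$, then*
$$
n^{-1/2}\{\tau(K_b)-\delta(K_b)\}_{b\le M}\Rightarrow N_M\{0,(\Gamma_{ab})\}.
$$

No symmetry, smoothness or product structure is required. The first term in (6) equals $\operatorname{Cov}(\|\Pi_Kg\|^2,\|\Pi_Lg_t\|^2)$. For $K=L$, the maximum is attained at $t=1$, and we recover the single-cone variance $\operatorname{Var}\|\Pi_Kg\|^2-2\delta(K)$. For different cones, the maximizer is generally interior, which produces the positive part in (4). Taking $t=0$ shows that the limiting covariance is never negative.

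## 6. Discussion

In the Gaussian model, a nonnegligible failure rate shows that the remaining refits are themselves close to separation, so their log losses and shrinkage factors should not be used. The single-fit estimator of Park and Lee (2026) remains consistent in these regimes when $\gamma>0$.

Beyond the window, we obtain only a logarithmic lower bound on the norm, and the limits of the corrected AUC and Brier loss remain open. Convergence in Theorem 2(b) may be slow. Our results also do not cover sparse binary predictors, where separation can involve only a few patients.

# Appendices

Section S1 proves Theorem 4, Section S2 proves Theorem 1 and Corollary 1, and Section S3 proves Theorems 2 and 3. Constants $C$ may change between displays.

## S1. Joint normal approximation for cones

### S1.1 Results used from the literature

**Intrinsic volumes** (Schneider and Weil, 2008, Section 6.5; Amelunxen et al., 2014; McCoy and Tropp, 2014). Each closed convex cone $K$ has a random integer $I_K$ such that $\|\Pi_Kg\|^2$ is a chi-squared mixture with $I_K$ degrees of freedom. For polyhedral $K$, one can take $I_K=\operatorname{div}\Pi_K(g)$, and then $\|\Pi_Kg\|^2\sim\chi_l^2$ given $I_K=l$.

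After averaging over $U_1$, the kinematic formula gives $\Pr(I_{K^1}=l)=\Pr(I_K=l+1)$ for $l\ge1$. If $K$ is not a subspace, the Crofton formula gives
$$
\Pr\{\tau(K)>j\}=2\Pr(I_K\in\{j+1,j+3,\dots\}).
$$

We have $\mathbb EI_K=\delta(K)$, and the Gaussian Poincaré inequality gives $\operatorname{Var}I_K\le2\delta(K)$. Adding two consecutive Crofton identities shows that $\tau(K)$ lies stochastically between $I_K$ and $I_K+1$. This also holds for subspaces. Hence
$$
\delta(K)\le\mathbb E\tau(K)\le\delta(K)+1,\qquad \mathbb E\{\tau(K)-\delta(K)\}^2\le4\delta(K)+2, \tag{S1}
$$
$$
\mathbb E\delta(K^1)-\delta(K)+1=\Pr(I_K=0)\le2/\delta(K). \tag{S2}
$$

**Gordon's inequality** (Gordon, 1988; Thrampoulidis et al., 2015). Let $U\in\mathbb R^{n\times m}$, $g\in\mathbb R^n$ and $\tilde g\in\mathbb R^m$ have independent standard normal entries. If $(w,y)$ and $q$ range over compact sets, then
$$
\Pr\Big\{\min_{w,y}\max_q q^\top(Uw-y)<t\Big\}\le2\Pr\Big\{\min_{w,y}\max_q\big(\|w\|g^\top q+\|q\|\tilde g^\top w-q^\top y\big)\le t\Big\}.
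$$
We use three special cases, the first with $U$ transposed. For a set $\mathcal T$ of unit vectors, a bounded set $\mathcal B\subset[0,\infty)\times\mathbb R^n$, and a closed convex cone $K$,
$$
\Pr(U^\top q=0\text{ for some }q\in\mathcal T)\le2\Pr\Big(\sup_{\mathcal T}g^\top q\ge\|\tilde g\|-1\Big), \tag{S3}
$$
$$
\Pr\{(\|w\|,Uw)\in\mathcal B\text{ for some }w\}\le2\Pr\Big\{\inf_{(r,y)\in\mathcal B}(\|y-rg\|-r\|\tilde g\|)\le1\Big\}, \tag{S4}
$$
$$
\min_{\|w\|=1}\|\Pi_K(Uw)\|\ge\sqrt{\delta(K)}-\sqrt m-O_P(1). \tag{S5}
$$

**State evolution** (Berthier et al., 2020, Theorem 1, with one linear update). Let $j/n\to\kappa>0$ and $\bar U=n^{-1/2}[U_1,\dots,U_j]$. Let $f_0,f_1,\dots:\mathbb R^n\to\mathbb R^n$ be deterministic and Lipschitz uniformly in $n$. Suppose $n^{-1}\mathbb E\langle f_r(\xi),f_t(\xi')\rangle$ converges whenever $(\xi,\xi')$ has independent centered bivariate normal coordinates with a fixed covariance. For standard normal $\xi$, suppose also that
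$$
n^{-1}\mathbb E\|f_t(\xi)\|^2\to1,\qquad n^{-1}\mathbb E\langle\xi,f_t(\xi)\rangle\to\sqrt\kappa .
$$
Starting from a deterministic $w_0$ with $\|w_0\|^2=j$ and from $f_{-1}=0$, define
$$
y_t=-\kappa^{-1/2}\bar Uw_t+\kappa^{1/2}f_{t-1}(y_{t-1}),\qquad w_{t+1}=w_t+\bar U^\top f_t(y_t). \tag{S6}
$$
Then
$$
j^{-1}\langle w_r,w_t\rangle\xrightarrow{P}R_{r,t},\qquad n^{-1}\langle f_r(y_r),f_t(y_t)\rangle\xrightarrow{P}R_{r+1,t+1}.
$$
Here $R_{0,0}=1$, $R_{0,t}=0$ for $t\ge1$, and $R_{r+1,t+1}=\lim n^{-1}\mathbb E\langle f_r(\xi),f_t(\xi')\rangle$ for unit variances and correlation $R_{r,t}$. We have replaced the memory coefficients by their limits. Since $\|\bar U\|_{\rm op}=O_P(1)$, this changes each iterate by $o_P(\sqrt n)$.

### S1.2 The effect of one hyperplane

For $K\ne\{0\}$, the matrix $P_K=\mathbb E\{\Pi_Kg(\Pi_Kg)^\top\}/\delta(K)$ is positive semidefinite with trace one.

**Lemma S1.** *If $\delta(K)\ge\epsilon n$, then*
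$$
\|\delta(K)-\delta(K^1)-U_1^\top P_KU_1\|_{L^2}\le C_\epsilon n^{-1/5}.
$$

*Proof.* Write $a=U_1$, $\delta=\delta(K)$ and $F(y)=\|\Pi_Ky\|^2$. The function $F$ is the squared distance to the polar cone $K^\circ$, and it is convex with gradient $2\Pi_K$. The polar of $K^1$ is the closure of $K^\circ+\mathbb Ra$, so
$$
\|\Pi_{K^1}g\|^2=\inf_tF(g+ta).
$$

**Step 1: Quadratic approximation.** Let $E(t)=F(g+ta)-F(g)-2ta^\top\Pi_Kg$. We claim that, for each $l\ge2$,
$$
\|E(t)-t^2\delta\|_{L^l}\le C_lt^2\sqrt n. \tag{S7}
$$
Projections onto increasing polyhedral cones whose union is dense in $K$ converge pointwise to $\Pi_K$. By dominated convergence, we may assume that $K$ is polyhedral.

Since $\|\nabla_aE(t)\|\le2t^2\|a\|$, the $L^l$ Gaussian Poincaré inequality gives $\|E(t)-\mathbb E_aE(t)\|_{L^l}\le C_lt^2\sqrt n$. The heat equation gives
$$
\mathbb E_aE(t)=\int_0^{t^2}\mathbb E_a\operatorname{div}\Pi_K(g+\sqrt r\,a)\,dr .
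$$
The divergence is homogeneous of degree zero, so $\operatorname{div}\Pi_K(g+\sqrt r\,a)$ is distributed as $I_K$. Because $I_K=\mathbb E\{F(g)\mid I_K\}$, we have
$$
\|I_K-\delta\|_{L^l}\le\|F(g)-\delta\|_{L^l}\le C_l\sqrt n .
$$
This proves (S7).

**Step 2: Minimization.** Set $\xi=a^\top\Pi_Kg/\sqrt\delta$, $\eta=n^{-1/10}$, and
$$
f(t)=F(g+ta/\sqrt\delta)-F(g),\qquad f_0(t)=2t\xi+t^2 .
$$
For $|t|\le1/\eta$, (S7) bounds the $L^l$ norm of $f(t)-f_0(t)$ by $C_{l,\epsilon}\eta^3$. All moments of $\xi$ are bounded. Thus, outside an event of probability smaller than any power of $n$, we have $|\xi|\le1/(2\eta)$ and $|f-f_0|\le\eta^2$ on $\eta\mathbb Z\cap[-1/\eta,1/\eta]$.

On a grid cell, the convex function $f$ lies below its chord and above the extension of a neighboring chord. Hence $|f-f_0|\le5\eta^2$ on $[-\xi-1,-\xi+1]$. For large $n$, the minimum of $f$ lies in this interval, and $|\inf f+\xi^2|\le5\eta^2$. On the exceptional event, use $|\inf f|\le\|g\|^2$. We obtain $\|\inf f+\xi^2\|_{L^2}\le C_\epsilon\eta^2$, and averaging over $g$ gives the lemma. ∎

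### S1.3 Overlap of two sections

Gaussian differentiation gives $\psi_{KL}'(t)=\mathbb E\operatorname{tr}\{\nabla\Pi_K(g)\nabla\Pi_L(g_t)\}$. The Jacobians are symmetric with eigenvalues in $[0,1]$, and their expected traces are the statistical dimensions. By Cauchy–Schwarz,
$$
|\psi_{KL}|\le\sqrt{\delta(K)\delta(L)},\qquad |\psi_{KL}'|\le\sqrt{\delta(K)\delta(L)}. \tag{S8}
$$
Along a subsequence, we may therefore assume that $\delta(K)/n\to\delta_K$ and that $\psi_{KL}/n$ converges uniformly, for all cones under consideration. When $\delta_K,\delta_L>0$, write the latter limit as $\sqrt{\delta_K\delta_L}\,\varphi_{KL}$. The function $\varphi_{KL}$ is 1-Lipschitz and bounded by one, and $\varphi_{KK}(1)=1$. For $0<\kappa<\min(\delta_K,\delta_L)$, contraction gives a unique solution $\varrho(\kappa)\in[-1,1]$ of
$$
\varrho=\varphi_{KL}\big(\kappa\varrho/\sqrt{\delta_K\delta_L}\big). \tag{S9}
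$$

**Lemma S2.** *Let $j/n\to\kappa\in(0,\min(\delta_K,\delta_L))$, where $K=L$ is allowed. For independent standard normal vectors $g,g'$, independent of the $U_i$,*
$$
n^{-1}\langle\Pi_{K^j}g,\Pi_{L^j}g'\rangle\xrightarrow{P}\varrho(\kappa)\sqrt{(\delta_K-\kappa)(\delta_L-\kappa)}.
$$

*Proof.* We approximate both projections by message passing, following the strategy of Bayati and Montanari (2012).

**Step 1: The two update maps.** Put $\rho_K=\kappa/\delta_K$ and
$$
f_K(y)=\delta_K^{-1/2}\,\Pi_K\big(\sqrt{1-\rho_K}\,g+\sqrt{\rho_K}\,y\big).
$$
Define $\rho_L$ and $f_L$ in the same way, using $g'$. Condition on $(g,g')$.

The normalized expectations required for state evolution are functions of $(g,g')$ with variance $O(1/n)$, by the Poincaré inequality. By homogeneity, their means are determined by the functions $\psi$. Along a further subsequence, they converge almost surely for a countable dense set of covariances, and hence for all covariances by the Lipschitz property.

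In particular, $n^{-1}\mathbb E\langle\xi,f_K(\xi)\rangle\to\sqrt{\rho_K\delta_K}=\sqrt\kappa$. For unit variances and correlation $R$, the limits for the pairs $(f_K,f_K)$ and $(f_K,f_L)$ are
$$
\varphi_{KK}(1-\rho_K+\rho_KR)\qquad\text{and}\qquad\varphi_{KL}(\sqrt{\rho_K\rho_L}\,R).
$$
These maps contract by $\rho=\max(\rho_K,\rho_L)<1$ and have fixed points $1$ and $\varrho(\kappa)$. The pair $(f_L,f_L)$ is treated like the first pair.

Run (S6) with $f_t=f_K$ for $t\le T$ and $f_t=f_L$ for $t>T$. Following the diagonals of the array $R$ gives
$$
1-R_{T,T+1}\le2\rho^T,\quad 1-R_{2T+1,2T+2}\le2\rho^T,\quad |R_{T+1,2T+2}-\varrho(\kappa)|\le2\rho^T. \tag{S10}
$$

**Step 2: Comparison with the projections.** Let $y=\sqrt{1-\rho_K}\,g+\sqrt{\rho_K}\,y_T$ and $d=\sqrt{\delta_K-\kappa}$. Define
$$
\tilde q=d f_K(y_T),\qquad \tilde w=w_T/d,\qquad \tilde e=\kappa\{f_K(y_T)-f_K(y_{T-1})\}/d .
$$
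Then $\tilde q=\sqrt{1-\rho_K}\,\Pi_Ky$, and substitution in (S6) gives
$$
g-\bar U\tilde w-\tilde e=\tilde q+(1-\rho_K)^{-1/2}(y-\Pi_Ky).
$$
The last term belongs to $K^\circ$ and is orthogonal to $\tilde q$. Therefore $\tilde q=\Pi_K(g-\bar U\tilde w-\tilde e)$. By (S10), with probability tending to one,
$$
\|\tilde e\|+\|\bar U^\top\tilde q\|\le C\rho^{T/2}\sqrt n,\qquad\|\tilde w\|\le C\sqrt n,
$$
where $C$ does not depend on $T$.

By (S5), with probability tending to one, $\|\Pi_K(g-\bar Uw)\|^2$ has a minimizer with $\|w\|\le C\sqrt n$. The vector $q=\Pi_K(g-\bar Uw)$ satisfies $\bar U^\top q=0$, and $g-q$ is polar to $K^j$ and orthogonal to $q$. Thus $q=\Pi_{K^j}g$. Firm nonexpansiveness of $\Pi_K$ gives
$$
\|q-\tilde q\|^2\le\langle q-\tilde q,\bar U(\tilde w-w)+\tilde e\rangle\le\|\bar U^\top\tilde q\|\,\|\tilde w-w\|+\|\tilde e\|\,\|q-\tilde q\|.
$$
Hence $\|q-\tilde q\|^2\le C\rho^{T/2}n$. The same argument applies to $L$ at time $2T+1$. Use the last bound in (S10) and let $T\to\infty$. ∎

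### S1.4 Proof of Theorem 4

It suffices to work along subsequences as in Section S1.3. Write $\delta_b$ for the limit of $\delta(K_b)/n$.

**Step 1: Martingale approximation.** Fix $\epsilon>0$, and set $d_{b,j}=\delta(K_b^j)$ and $J_b=\lfloor\delta(K_b)-\epsilon n\rfloor_+$. Let $\chi_{b,j}$ indicate that $j<J_b$ and $d_{b,j}\ge\epsilon n/2$. Define
$$
\xi_{b,j}=\chi_{b,j}(d_{b,j+1}-d_{b,j}+1),\qquad
\tilde\xi_{b,j}=\chi_{b,j}\big(1-U_{j+1}^\top P_{K_b^j}U_{j+1}\big).
$$
The $\tilde\xi_{b,j}$ are martingale differences with bounded conditional fourth moments. By (S2) and Lemma S1, $\xi_{b,j}-\tilde\xi_{b,j}$ has conditional mean $O(1/n)$ and conditional second moment $O(n^{-2/5})$.

By Doob's inequality, the partial sums of $\tilde\xi_{b,j}$ are uniformly $O_P(\sqrt n)$, and those of $\xi_{b,j}-\tilde\xi_{b,j}$ are uniformly $o_P(\sqrt n)$. Induction on $j$ then shows that, with probability tending to one, $\chi_{b,j}=1$ for all $j<J_b$. Uniformly for $j\le J_b$,
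$$
d_{b,j}=\delta(K_b)-j+\sum_{i<j}\tilde\xi_{b,i}+o_P(\sqrt n). \tag{S11}
$$

**Step 2: Conditional covariances.** The conditional covariance of $\tilde\xi_{a,j}$ and $\tilde\xi_{b,j}$ is
$$
2\chi_{a,j}\chi_{b,j}\operatorname{tr}(P_{K_a^j}P_{K_b^j})
=2\chi_{a,j}\chi_{b,j}\frac{\mathbb E_{g,g'}\langle\Pi_{K_a^j}g,\Pi_{K_b^j}g'\rangle^2}{d_{a,j}d_{b,j}}\in[0,2].
$$
If $j/n\to\kappa\in(0,\min(\delta_a,\delta_b)-\epsilon)$, this converges in probability to $2\varrho_{ab}(\kappa)^2$. Here we use Lemma S2, (S11), and uniform integrability of $\|g\|^2\|g'\|^2/n^2$.

Bounded convergence and the martingale central limit theorem now show that $\{n^{-1/2}\sum_j\tilde\xi_{b,j}\}_b$ is asymptotically centered normal with covariances
$$
2\int_0^{\{\min(\delta_a,\delta_b)-\epsilon\}_+}\varrho_{ab}(\kappa)^2\,d\kappa. \tag{S12}
$$

**Step 3: The remaining hyperplanes.** Condition on the first $J_b$ vectors. With probability tending to one, $\tau(K_b)-J_b$ is the number of fresh hyperplanes needed to reduce $K_b^{J_b}$ to zero, and $d_{b,J_b}\le2\epsilon n$. By (S1), the conditional second moment of $\tau(K_b)-J_b-d_{b,J_b}$ is then at most $8\epsilon n+2$.

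Combine this with (S11), let $n\to\infty$, and then let $\epsilon\downarrow0$. We obtain a normal limit with covariance (S12) at $\epsilon=0$.

**Step 4: Evaluation of the integral.** If $\delta_a\delta_b=0$, the integral and $\Gamma_{ab}$ both vanish, by (S8). Otherwise, put $d=\sqrt{\delta_a\delta_b}$ and
$$
\Lambda(\kappa)=\max_{|t|\le1}\Big\{4d\int_0^t\varphi_{K_aK_b}(r)\,dr-2t^2d^2/\kappa\Big\}.
$$
For $\kappa<\min(\delta_a,\delta_b)$, the objective is strictly concave, and (S9) identifies its maximizer as $t=\kappa\varrho_{ab}(\kappa)/d$. Hence $\Lambda'(\kappa)=2\varrho_{ab}(\kappa)^2$ and $\Lambda(0+)=0$. The integral equals $\Lambda\{\min(\delta_a,\delta_b)\}$, which is $\Gamma_{ab}$ by (6). ∎

## S2. Limiting distribution of the failure rate

### S2.1 Proof of Theorem 1

**Step 1: Reduction to cones.** Let $U$ have rows $D_iW_i^\top$. Given $(Z_i,Y_i)_{i\le n}$ and the resamples, its columns are independent standard normal vectors. Extend them to an infinite sequence, and define
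$$
K_S=\Big\{q\in[0,\infty)^n:\ q_i=0\text{ for }i\notin S,\ \ \sum_iq_iD_iz_i=0\Big\}.
$$
By Gordan's alternative, $K_S^m=\{0\}$ exactly when $S$ is strictly separable. Almost surely, any $p+1$ of the $x_i$ are linearly independent, so a weak separator can be perturbed into a strict one. The refit therefore fails exactly when $\tau(K_S)\le m$.

**Step 2: Projections onto these cones.** The projection $\Pi_{K_S}g$ has entries $(g_i-D_iz_i^\top\widehat v)_+$ on $S$, where $\widehat v$ minimizes $\sum_{i\in S}(g_i-D_iz_i^\top v)_+^2$. This is a two-parameter convex M-estimator with a positive definite population Hessian, so $\widehat v-v_*=O_P(n^{-1/2})$ (Hjort and Pollard, 2011).

Let $Q^S$ have entries $Q_i=(g_i+\mu_i)_+$ on $S$ and zero elsewhere. The gradient of the objective at $v_*$ is $O_P(\sqrt n)$, so the Lipschitz property and convexity give
$$
\|\Pi_{K_S}g-Q^S\|=O_P(1),\qquad 0\le\|Q^S\|^2-\|\Pi_{K_S}g\|^2=O_P(1). \tag{S13}
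$$
Uniform integrability gives $\mathbb E_g\|\Pi_{K_S}g-Q^S\|^2=o_P(n)$. By the Poincaré inequality, the difference of squared norms in (S13) has variance $o_P(n)$ over $g$. Its mean over $g$ is therefore $o_P(\sqrt n)$. With $f(\mu)=\mathbb E(Q^2\mid\mu)$, we get
$$
\delta(K_S)=h|S|+\sum_{i\in S}\{f(\mu_i)-h\}+o_P(\sqrt n). \tag{S14}
$$

For independent resamples, $|S\cap S'|/n\to\alpha^2$ in probability. Thus $\psi_{K_SK_{S'}}/n\to\alpha^2k$ and $\psi_{K_SK_S}/n\to\alpha k$ in probability, uniformly in $t$ by (S8). Also $k>0$, $k(1)=h$, and (2) gives
$$
k'(t)=\Pr(G+\mu>0,\ G_t+\mu>0)\le h.
$$
Hence $k(t)-ht$ and $\alpha k(t)-ht$ are nonincreasing, and the first is nonnegative. It follows that $\sigma_0,\sigma_1>0$ and
$$
\frac{\Gamma(K_S,K_{S'})}n\xrightarrow{P}4\alpha\int_0^1(\alpha k-ht)_+\,dt,\qquad
\frac{\Gamma(K_S,K_S)}n\xrightarrow{P}4\alpha\int_0^1(k-ht)\,dt. \tag{S15}
$$

**Step 3: Combining the fluctuations.** Take $M$ independent resamples. Given these sets, the sums in (S14), divided by $\sqrt n$, are asymptotically normal with variance $\alpha\nu$ and covariance $\alpha^2\nu$. By (3), the terms $h|S_b|$ add independent variances $\omega h^2$.

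Given the sets and all $(Z_i,Y_i)$, apply Theorem 4 along almost surely convergent subsequences in (S15). Its limiting covariance is deterministic, so this third contribution is asymptotically independent of the first two. For independent standard normal $G_0,\dots,G_M$, we obtain
$$
n^{-1/2}\{\tau(K_{S_b})-n\alpha_nh\}_{b\le M}\Rightarrow(\sigma_0G_0+\sigma_1G_b)_{b\le M}. \tag{S16}
$$
Consequently,
$$
\mathbb E\pi_n^M=\Pr(\text{all $M$ refits fail})\to\mathbb E\big[\Phi\{(\zeta-\sigma_0G_0)/\sigma_1\}^M\big].
$$
Moments determine distributions on $[0,1]$, and the theorem follows. ∎

### S2.2 Proof of Corollary 1

The proportion $\pi_n(\ell)$ of separable subsamples is nonincreasing in $\ell$. For $\ell=\lfloor p/h+t\sqrt n\rfloor$, Theorem 1 applies with $\zeta=-ht$, so
$$
\Pr(\widehat\ell\le\ell)=\Pr\{\pi_n(\ell)<1/2\}\to\Phi(ht/\sigma_0).
$$
The delta method gives the limiting variance $\sigma_0^2/\alpha^2$ for $\sqrt n(\widehat h-h)$. ∎

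## S3. Behavior of the surviving refits

For an existing refit and $i\in S$, define the margin $y_i=D_ix_i^\top\widehat u^*$ and residual $q_i=N_is(-y_i)$. Set $q_i=0$ elsewhere. The score equations and comparison with $u=0$ give
$$
q\in K_S,\qquad U^\top q=0,\qquad \sum_{i\in S}q_iy_i=0,\qquad \sum_{i\in S}(y_i)_-\le n\log2. \tag{S17}
$$

### S3.1 Bounds that hold for all resamples

**Lemma S3.** *Let $p/n\to\kappa\in(0,h)$. There are positive constants $\eta,C_0,C_1$ such that the following hold with probability tending to one.*

*(i) For all $u$, $\sum_i(x_i^\top u)^2\le C_0^2n\|u\|^2$ and $\eta\|u\|\le L_n(u)\le\log2+C_0\|u\|$.*

*(ii) For every unit vector $u$, at most $0.55n$ indices have $|x_i^\top u|<\eta$.*

*(iii) Every existing refit with $\|\widehat u^*\|\ge C_1$ has a calibration slope $c^*$ on $\mathcal D$ with $|c^*|\le C_1/\|\widehat u^*\|$.*

*Proof.* The lower bound in (i) is Lemma S5 of Park and Lee (2026). The upper bounds follow from the usual bound on the norm of a Gaussian matrix.

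For (ii), take an $\eta$-net of the sphere. Since $h\le1/2$, it has at most $(3/\eta)^{n/2}$ points for large $n$. If (ii) fails, then (i) gives a net point with $|x_i^\top u|\le(1+10C_0)\eta$ for at least $0.54n$ indices. For a unit vector $u$, we have $x_i^\top u\sim N(b,1-b^2)$ for some $|b|\le1$, so $\Pr(|x_i^\top u|\le t)\le Ct$ uniformly. The union bound $(3/\eta)^{n/2}2^n(C\eta)^{0.54n}$ tends to zero for small $\eta$.

For (iii), the nonzero vector $r=(D_iq_i)_i$ sums to zero and is orthogonal to the columns of the matrix with rows $W_i^\top$. If either class has fewer than $\eta n$ members in $S$, then $\|r\|_1\le2\sqrt{\eta n}\,\|r\|$. Every unit vector with this property satisfies
$$
g^\top r\le2t\sqrt{\eta n}+\|(|g|-t)_+\|.
$$
For large $t$ and then small $\eta$, this is below $\sqrt{\kappa n}/2$ with probability tending to one. By (S3), every resample whose refit exists thus contains at least $\eta n$ distinct members of each class.

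Write $\widehat u^*=(b,\beta)$, with intercept $b$. The last bound in (S17) and (i) now give $\eta|b|\le\log2+C_0\|\beta\|$. Hence $\|\beta\|\ge\|\widehat u^*\|/C$ when the norm is large. The recalibrated fit has slopes $c^*\beta$ and loss at most $\log2$ on $\mathcal D$, so (i) gives $|c^*|\|\beta\|\le(\log2)/\eta$. ∎

### S3.2 Proof of Theorem 2

By (S16), the conditioning event has a positive limiting probability. It suffices to consider one resample and show that each assertion holds on existence, outside an event of probability $o(1)$. Fix a small $\epsilon>0$.

**Step 1: Small residuals and one very negative margin.** We show that
$$
\|q\|^2<\epsilon n\qquad\text{and}\qquad\min_{i\in S}y_i<-n^{1/2-\epsilon}. \tag{S18}
$$
Consider all $y\in\mathbb R^S$ that violate (S18) and whose residual vector satisfies $q\in K_S$ and $\sum q_iy_i=0$. This collection does not depend on $U$. By (S3), it suffices to exclude a member with $g^\top q/\|q\|\ge\|\tilde g\|-1$.

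Let $T(t)=\Pr(G+\mu>t)$ and $\Delta=\sqrt n\log n$. With probability tending to one, the following hold:

- all $N_i$ and $Q_i$ are at most $\log n$;
- the set $S_1=\{i:N_i=1\}$ has at least $n/3$ members;
- for every $t$ and each $S'\in\{S,S_1\}$, the number of $i\in S'$ with $g_i+\mu_i>t$ is within $\Delta$ of $|S'|T(t)$;
- $2\|Q^S\|(\|Q^S\|-\|\tilde g\|+1)\le\Delta$.

The third statement follows from the Dvoretzky–Kiefer–Wolfowitz inequality. The fourth holds because both squared norms are $nc_Bh+O_P(\sqrt n)$.

Suppose that such a member exists on this event, and put $\lambda=\|Q^S\|/\|q\|$. Since $\sum\mu_iq_i=0$, we have $g^\top q\le(Q^S)^\top q$, and therefore
$$
\|Q^S-\lambda q\|^2\le\Delta. \tag{S19}
$$
Each $i\in S_1$ with $Q_i>\lambda+1$ contributes at least one to (S19). Thus $T(\lambda+1)\le6\Delta/n$. This forces $\lambda\to\infty$ uniformly, so $\|q\|^2<\epsilon n$. The member must therefore have $\min y_i\ge-n^{1/2-\epsilon}$.

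Both labels have conditional probability at least $e^{-|\theta|-\gamma|Z|}/2$. Gaussian tail bounds then give $\log T(t)\sim-t^2/\{2(1+v_{*2}^2)\}$, where $v_{*2}$ is the second coordinate of $v_*$. The bound on $T(\lambda+1)$ implies
$$
T(\lambda-2)\le n^{-1/2+o(1)},\qquad T(\lambda/2-1)\le n^{-1/9}. \tag{S20}
$$

A positive fraction of $S$ has $1\le Q_i\le2$. By (S19), all but $4\Delta$ of these indices have $1/2\le\lambda q_i\le5/2$, and hence $y_i\ge1$. Therefore
$$
\sum q_i(y_i)_+\ge n/(C\lambda).
$$

We next bound the negative margins, each of which has $q_i\ge1/2$. If $\lambda>4\log n$, each contributes at least $\lambda^2/16$ to (S19). Then
$$
\sum q_i(y_i)_-\le16\Delta\lambda^{-2}n^{1/2-\epsilon}\log n=o(n/\lambda).
$$
Suppose instead that $\lambda\le4\log n$. Apart from at most $\Delta$ indices, $y_i<0$ implies $Q_i>\lambda/2-1$, and $y_i<-\log n$ implies $Q_i>\lambda-2$. By (S20),
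$$
\sum q_i(y_i)_-\le(n^{8/9}+2\Delta)\log^2n+n^{1-\epsilon+o(1)}=o(n/\lambda).
$$
Both cases contradict $\sum q_iy_i=0$. This proves (S18).

**Step 2: Lower bound on the norm.** Let $u^{(i)}$ be the minimum-norm minimizer, over $\|u\|\le n^{1/2-2\epsilon}$, of the weighted loss without patient $i$. Suppose $\widehat u^*$ lies in this ball. Adding the two optimality inequalities shows that the loss of patient $i\in S$ at $\widehat u^*$ is at most its loss at $u^{(i)}$. Thus $y_i\ge-|x_i^\top u^{(i)}|$.

Since $x_i$ is independent of $u^{(i)}$, we have $\max_i|x_i^\top u^{(i)}|\le n^{1/2-2\epsilon}\log n$ with probability tending to one. This contradicts (S18), so $\|\widehat u^*\|>n^{1/2-2\epsilon}$.

**Step 3: Upper bound on the norm.** Define the closed convex cone
$$
K'=\Big\{r\in K_S:\ \min_{i\in S}r_i\ge n^{-1/2-3\epsilon}\max_ir_i\Big\}.
$$
Let $r^0$ be the vector of absolute residuals from the unweighted two-parameter logistic fit of $Y_i$ on $z_i$ in $S$. That fit is consistent and $\max_i|Z_i|=O_P(\sqrt{\log n})$. Hence, with probability tending to one, $r^0\in K_S$ and $n^{-\epsilon}\le r_i^0\le1$ on $S$.

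By (S13), the vector $r=\Pi_{K_S}g+n^{-1/2-\epsilon}r^0$ belongs to $K'$ with probability tending to one. Since $\|\Pi_{K'}g\|^2\ge2g^\top r-\|r\|^2$,
$$
E:=\|\Pi_{K_S}g\|^2-\|\Pi_{K'}g\|^2=O_P(n^{1/2-\epsilon}).
$$
For nested cones, $\|\Pi_{K_S}g-\Pi_{K'}g\|^2\le E$. The Poincaré inequality gives $\operatorname{Var}_gE\le4\mathbb E_gE$. By Chebyshev's inequality, $\delta(K_S)-\delta(K')=\mathbb E_gE=o_P(\sqrt n)$.

The difference $\tau(K_S)-\tau(K')$ is nonnegative, so (S1) and Markov's inequality show that it is $o_P(\sqrt n)$. The limit in (S16) is continuous, and hence
$$
\Pr\{\tau(K')\le m<\tau(K_S)\}\to0.
$$
On existence, we thus obtain a vector $r$ with $\sum_Sr_iD_ix_i=0$ and $n^{-1/2-3\epsilon}\le r_i\le1$ on $S$. By (S17),
$$
n^{-1/2-3\epsilon}\sum_S|y_i|\le\sum_Sr_i|y_i|=2\sum_Sr_i(y_i)_-\le2n\log2 .
$$
Since $|S|\ge0.6n$ with probability tending to one, Lemma S3(ii) gives $\sum_S|y_i|\ge0.05\eta n\|\widehat u^*\|$. Hence $\|\widehat u^*\|\le Cn^{1/2+3\epsilon}$.

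All apparent log losses lie in $[0,\log2]$, and all apparent calibration slopes equal one. Thus $\widehat H_R$ is within $\log2$ of the average of $L_n(\widehat u^*)$, and $\widehat H_c$ is the average of $c^*$. Part (a) follows from Lemma S3.

**Step 4: Direction and scores.** Write $\widehat u^*/\|\widehat u^*\|=(v,w)$ with $v\in\mathbb R^2$. Set $r=\|w\|$ and $\bar y=y/\|\widehat u^*\|$. By Step 2, (S17) and Lemma S3(i),
$$
\|v\|^2+r^2=1,\qquad\|\bar y_-\|_1\le n^{3/4},\qquad\|\bar y\|\le C_0\sqrt n. \tag{S21}
$$
Let $r_*=(1+\|v_*\|^2)^{-1/2}$. We claim that $(v,r)\to r_*(v_*,1)$ and that the empirical distribution of $(Y_i,\bar y_i)_{i\in S}$ converges to that of $(Y,r_*(DV)_+)$.

Consider the triples $(v,r,\bar y)$ that satisfy (S21) and are at distance at least $\epsilon$ from one of these limits, using the bounded Lipschitz metric for distributions. Apply (S4) to the rows in $S$. It suffices to exclude such a triple with $\|\bar y-t\|\le r\|\tilde g\|+2$, where $t_i=D_iz_i^\top v+rg_i$. We have
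$$
\|\bar y-t\|^2=\|\bar y-t_+\|^2+\|t_-\|^2+2\bar y^\top t_- .
$$
With probability tending to one, the last term is at least $-2n^{3/4}\log n$ for all triples. The uniform law of large numbers and $\|\tilde g\|^2/n\to c_Bh$ would therefore give
$$
n^{-1}\|\bar y-t_+\|^2+c_B\big\{\mathbb E(rG-Dz^\top v)_+^2-r^2h\big\}\le o_P(1)
$$
uniformly. On the compact set of $(v,r)$, the expression in braces is continuous and nonnegative, and it vanishes only at $r_*(v_*,1)$. Thus $(v,r)$ approaches this point and $\bar y$ approaches $t_+$ in mean square. This excludes the triples and proves the claim.

**Step 5: Brier loss and AUC.** By (S18), $\sum_SN_i^2s(-y_i)^2=o_P(n)$. The included patients therefore contribute $o_P(n)$ to the Brier sum and to the number of misclassifications, with or without weights. This gives the apparent limits.

Given the counts, the omitted patients are independent of the refit and of its existence. Their normalized scores have limit $r_*V$. Since the norm diverges, their Brier loss tends to $\Pr(DV<0)=h$. They form a limiting fraction $e^{-1}$ of $\mathcal D$, which gives the limit for $\widehat H_B$.

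After division by $r_*\|\widehat u^*\|$, the limiting score of an included case is $\max(V_1,0)$, and that of an included non-case is $\min(V_0,0)$. Pairs of included patients are concordant apart from a vanishing fraction. All other pairs have no ties in the limit. The proportion of discordant pairs in $\mathcal D$ therefore tends to
$$
e^{-2}\Pr(V_1<V_0)+c_Be^{-1}\{\Pr(V_1<V_0,\,V_0>0)+\Pr(V_1<V_0,\,V_1<0)\}.
$$
The sum in braces equals $\Pr(V_1<V_0)+\Pr(V_1<0<V_0)$, which gives part (b). ∎

### S3.3 Proof of Theorem 3

Work on the event in Lemma S3. View a resample as a uniform element of $\{1,\dots,n\}^n$, and let $\mathcal E$ be the set on which the refit exists. This set is nonempty because the original fit exists.

**Step 1: Counts under conditioning.** Enlarging $S$ preserves existence, so $\Pr_*(\mathcal E\mid|S|)$ is nondecreasing in $|S|$. With the bounded differences inequality, this gives
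$$
{\Pr}_*(|S|<0.6n\mid\mathcal E)\le{\Pr}_*(|S|<0.6n)\le e^{-n/C}.
$$
If $l$ specified draws coincide, redrawing $l-1$ of them can only enlarge $S$. The conditional probability of this coincidence given $\mathcal E$ is therefore at most $n^{1-l}$. A union bound gives $\Pr_*(\max_iN_i\ge l\mid\mathcal E)\le n/l!$.

For large $n$, with conditional probability at least $1-1/n$, we thus have $|S|\ge0.6n$ and $\max_iN_i\le\log n$. Let $\mathcal A\subset\mathcal E$ consist of the resamples with these two properties and $\|\widehat u^*\|\le t$. We may assume that $\mathcal A$ and $\mathcal E^c$ are nonempty.

**Step 2: Bounded refits are far from failure.** Let $r$ be the Hamming distance between $\mathcal A$ and $\mathcal E^c$, attained by resamples with supports $S$ and $S'$. Take a unit vector $u$ that separates $S'$, and put $y_i'=D_ix_i^\top u$. The residuals of the first resample satisfy $\sum_Sq_iy_i'=0$. Also $\sum_{S\setminus S'}N_i\le r$. By Cauchy–Schwarz,
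$$
\sum_Sq_i|y_i'|=2\sum_{S\setminus S'}q_i(y_i')_-\le2C_0\sqrt{nr\log n}.
$$
By Lemma S3, at least $0.04n$ indices in $S$ satisfy both $|y_i'|\ge\eta$ and $|x_i^\top\widehat u^*|\le10C_0t$. The left side is therefore at least $0.02\eta ne^{-10C_0t}$. For $t\ge1$, we obtain $r\ge ne^{-Ct}/\log n$.

**Step 3: Expansion.** We use the standard passage from a Poincaré inequality to expansion (Gromov and Milman, 1983). The function $f=\{1-\operatorname{dist}(\cdot,\mathcal A)/r\}_+$ equals one on $\mathcal A$ and zero on $\mathcal E^c$. Let $f^{(i)}$ be its value after redrawing position $i$. The Efron–Stein inequality gives
$$
\pi_n{\Pr}_*(\mathcal A)\le\operatorname{Var}_*f\le\sum_i\mathbb E_*(f-f^{(i)})_+^2\le\frac n{r^2}{\Pr}_*(\mathcal E).
$$
Together with Steps 1 and 2, this proves (5).

If $\kappa>c_Bh$, then (S1) and (S14) give $\pi_n\to1$ in probability. Take $t=(\log n)/(2C)$ in (5). With probability tending to one, each retained refit has norm larger than $t$. Lemma S3 then gives the bounds on $\widehat H_R$ and $\widehat H_c$, as in Section S3.2. ∎
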